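# Relative Bounds on the Kullback-Leibler Aggregation Error via Penalized Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a stationary, regular, finite Markov chain and a partition of its states, the aggregation error is the Kullback-Leibler divergence rate between the projected process and its best Markov approximation. The $\mathbf P$-lifting of Geiger, Petrov, Kubin, and Koeppl bounds this error from above, but can exceed it by an arbitrarily large factor. We replace the constraint that defines a lifting by a penalty. This gives a convex program, which for rational input can be solved to any relative precision in polynomial time. Its value is an upper bound at least as good as that of every first-order Markov lifting on the original alphabet, and strictly better than the $\mathbf P$-lifting bound unless the latter is exact. The new bound is at most $322\,\kappa$ times the error, where $1/\kappa$ is the smallest stationary probability of a state conditioned on its class. No lumpability, positivity, or mixing rate is assumed. Under the Exponential Time Hypothesis, the exponent of $\kappa$ is optimal: no polynomial-time bound achieves a factor $\kappa^{1-\varepsilon}$, even for two classes.

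## I. Introduction

Large Markov models are often simplified by merging states into classes. The sequence of visited classes is usually not Markov, so it is replaced by the closest Markov chain. The Kullback-Leibler divergence rate (KLDR) between these two processes is the *aggregation error*. It involves the entropy rate of a hidden Markov process, for which no general closed form is known.

Geiger, Petrov, Kubin, and Koeppl [1] bound the error by *lifting* the aggregated chain back to the original alphabet. Their main theorem shows that their $\mathbf P$-lifting is the best lumpable lifting and that its bound is tight for lumpable chains. They also observe that the bound can be positive when the error is zero.

Partitions worth comparing have small errors, so one would like a bound that stays proportional to the error. This paper gives such a bound for every stationary, regular, finite chain. Under a standard complexity assumption, it also determines the best exponent in the factor of proportionality.

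### A. Contributions and Related Work

Deng, Mehta, and Meyn [2] used a lifting based on the invariant distribution, and [1] improved the resulting bound. Later work extended the approach to higher-order aggregations [3] and to stochastic mappings [4]; see [5] for a survey. Birch's entropy inequalities [6] give a sequence of upper bounds that starts with the bound of [1] and converges to the error. All of them can be positive when the error vanishes (Section VI-A). Whether the error vanishes can be decided by linear algebra [7], but this test does not measure its size.

Let $1/\kappa$ be the smallest stationary probability of a state conditioned on its class. We prove the following:

1. A convex program bounds the error at least as well as every first-order Markov lifting on the original alphabet, lumpable or not. It strictly improves on [1] whenever the bound of [1] is not exact.
2. The new bound is within a factor $322\,\kappa$ of the error. No such lifting achieves any fixed factor, even for four states and $\kappa=2$.
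3. Under the Exponential Time Hypothesis (ETH), no polynomial-time method achieves a factor $\kappa^{1-\varepsilon}$ for a fixed $\varepsilon>0$.

The construction combines known ideas. Rényi entropy rates of integer order are given by spectral radii of restricted Kronecker products [8], and one feasible point of our program is the Rényi divergence rate of order two. Convex programs also bound Lyapunov exponents, and hence entropy rates [9]–[11]. The closest to ours is that of Gharavi and Anantharam [9]; the underlying reweighting is known in physics as constrained annealing. To our knowledge, none of these methods comes with a guarantee relative to the aggregation error, which is a difference of two nearly equal entropies.

For the total variation distance between hidden-state models on a fixed finite tree, a randomized relative approximation scheme was found recently [12]. Under ETH for randomized algorithms, our reduction shows that the aggregation error has no such scheme.

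Two proofs borrow classical devices. The restart argument in Appendix B follows the pattern of Khas'minskii's lemma. Appendix D adapts the chain-level proof of Dold's theorem, as presented in [13].

### B. Outline of the Paper

Section II fixes notation, and Section III recalls liftings. Section IV presents the new bound, and Section V its conditional optimality. Section VI contains examples. The proofs are in the appendices.

## II. Notation and Preliminaries

Logarithms are natural, $\rho(\cdot)$ is the spectral radius, and $0/0:=0$. We write $\bar H$ for the entropy rate and $\bar D$ for the KLDR.

**Assumption 1.** $\mathbf X=(X_t)_{t\ge0}$ is a stationary, regular (irreducible and aperiodic) Markov chain on $\mathcal X=\{1,\dots,N\}$, with transition matrix $\mathbf P$ and invariant distribution $\boldsymbol\mu$. The function $g:\mathcal X\to\mathcal Y=\{1,\dots,M\}$ is surjective. The *projection* $\mathbf Y$ is given by $Y_t=g(X_t)$.

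Put

$$\nu_k=\sum_{i\in g^{-1}(k)}\mu_i,\qquad R_{il}=\sum_{j\in g^{-1}(l)}P_{ij},\qquad Q_{kl}=\frac1{\nu_k}\sum_{i\in g^{-1}(k)}\mu_iR_{il}.$$

The best Markov approximation of $\mathbf Y$ is the stationary chain $\mathbf Y'$ with transition matrix $\mathbf Q$ [1, Lem. 3]. We denote the word probabilities of $\mathbf Y$ and $\mathbf Y'$ by $p$ and $q$. For $y\in\mathcal Y^n$ we also put

$$p_i(y)=\Pr(Y_1^n=y\mid X_0=i),\qquad q_i(y)=Q_{g(i)y_1}Q_{y_1y_2}\cdots Q_{y_{n-1}y_n}.$$

Our guarantees depend on the single parameter

$$\kappa:=\max_{i\in\mathcal X}\frac{\nu_{g(i)}}{\mu_i}.$$

If $\mathbf P$ is doubly stochastic, $\kappa$ is the size of the largest class. The definition of $\mathbf Q$ gives

$$R_{il}\le\kappa\,Q_{g(i)l}.\tag{1}$$

In algorithmic statements $\mathbf P$ is rational, and $\ell$ is the binary encoding length of $(\mathbf P,g)$.

## III. Problem Statement

**Definition 1 (Aggregation error).** The aggregation error is

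$$\Delta:=\bar D(\mathbf Y\|\mathbf Y')=H(Y_1|Y_0)-\bar H(\mathbf Y).$$

**Definition 2 (Lifting).** A *lifting* is a stationary first-order Markov chain $\hat{\mathbf X}$ on $\mathcal X$ whose projection has the law of $\mathbf Y'$, and whose transition matrix satisfies $\hat P_{ij}>0$ whenever $P_{ij}>0$.

By data processing, every lifting gives the bound

$$\Delta\le\bar D(\mathbf X\|\hat{\mathbf X})=\sum_{i,j}\mu_iP_{ij}\log\frac{P_{ij}}{\hat P_{ij}}.$$

The $\mathbf P$-lifting of [1] has $\hat P_{ij}=Q_{g(i)g(j)}P_{ij}/R_{ig(j)}$ if $R_{ig(j)}>0$, and $\hat P_{ij}=Q_{g(i)g(j)}/|g^{-1}(g(j))|$ otherwise. Its bound is

$$B_{\mathbf P}=H(Y_1|Y_0)-H(Y_1|X_0).$$

This vanishes exactly when $\mathbf X$ is *lumpable*, that is, when $R_{il}$ depends on $i$ only through $g(i)$. We seek an efficiently computable bound between $\Delta$ and $B_{\mathbf P}$ whose ratio to $\Delta$ is controlled without lumpability.

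## IV. A Relative Bound via Penalized Lifting

A *weight matrix* $\mathbf W$ is a nonnegative matrix with the same zero pattern as $\mathbf P$. It need not be stochastic. Its *pair matrix* $\mathbf K(\mathbf W)$ is indexed by the pairs $(i,i')$ with $g(i)=g(i')$, and has entries

$$K_{(i,i'),(j,j')}=\frac{W_{ij}W_{i'j'}}{Q_{g(i)g(j)}}.$$

**Definition 3 (Penalized lifting bound).** Let

$$B(\mathbf W):=2\sum_{i,j}\mu_iP_{ij}\log\frac{P_{ij}}{W_{ij}}+\log\rho(\mathbf K(\mathbf W)),\qquad B^\star:=\inf_{\mathbf W}B(\mathbf W).\tag{2}$$

A lifting corresponds to $W_{ij}=(P_{ij}\hat P_{ij})^{1/2}$. The first term in (2) is then the usual lifting bound, and the second term is nonpositive. Other weight matrices are allowed at the price of the second term.

**Theorem 1 (Properties of penalized lifting).** *Under Assumption 1, the following hold.*

1. *(upper bound) $\Delta\le B^\star$.*
2. *(at least as good as every lifting) $B^\star\le\bar D(\mathbf X\|\hat{\mathbf X})$ for every lifting $\hat{\mathbf X}$. In particular, $B^\star\le B_{\mathbf P}$.*
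3. *(strict improvement) If $B_{\mathbf P}>\Delta$, then $B^\star<B_{\mathbf P}$.*
4. *(relative tightness)*
$$B^\star\le16\,\mathrm e^3\,\kappa\,\Delta\le322\,\kappa\,\Delta.$$
*In particular, $B^\star=0$ if and only if $\Delta=0$.*
5. *(computation) $B(\mathbf W)$ is convex in the logarithms of the positive entries of $\mathbf W$. For rational $\mathbf P$ and $0<\varepsilon<1$, a number in $[B^\star,(1+\varepsilon)B^\star]$ can be computed deterministically in time polynomial in $\ell$ and $\log(1/\varepsilon)$.*

Properties 1)–3) are proved in Appendix A, property 4) in Appendix B, and property 5) in Appendix C.

The difficulty in property 4) is that the penalty is a second moment of a likelihood ratio, which rare stretches of the trajectory can make large. We damp these stretches by choosing $\mathbf W\le\mathbf P$. A fixed-point argument finds just enough damping to make the penalty nonpositive, and its cost can be charged to the growth of the log-likelihood ratio.

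**Remark 1.** Within any family of partitions, let $g^\star$ minimize $B^\star$ and let $g^\circ$ minimize $\Delta$. Then

$$\Delta(g^\star)\le B^\star(g^\star)\le B^\star(g^\circ)\le322\,\kappa(g^\circ)\,\Delta(g^\circ).$$

This is a guarantee for the cost function. It does not address the search over partitions.

## V. Optimality of the Exponent

ETH, combined with the sparsification lemma [14], states that for some $c>0$ the satisfiability of 3-CNF formulas with $n$ clauses cannot be decided in time $O(2^{cn})$.

**Theorem 2 (Limits of efficient bounds).** *Assume ETH, and fix $a\ge1$ and $0<\varepsilon<1$. No deterministic algorithm with running time $O(\ell^a)$ returns, for every rational instance of Assumption 1, a number $B$ with*

$$\Delta\le B\le\ell^a\,\kappa^{1-\varepsilon}\,\Delta.$$

*This remains true if $M=2$ and $\mathbf Y'$ is a sequence of fair coin tosses.*

The reduction is deterministic, so it also excludes bounded-error randomized algorithms under ETH for such algorithms. It rests on the following lemma, proved in Appendix D.

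**Lemma 1 (Detecting a conjunction).** *For every prime $r$ there are an integer $m$, finite groups $G_1,\dots,G_d$, and maps $\phi_s:\{0,1\}^m\to G_s$ with the following properties.*

1. *Each $\phi_s$ is computed by a decision tree of depth at most $2m/r$.*
2. *With $\phi=(\phi_1,\dots,\phi_d)$ and $\mathbf 1=(1,\dots,1)$, the element $\phi(\mathbf 1)$ is not in the subgroup generated by $\{\phi(b):b\ne\mathbf 1\}$.*

In Appendix E, a hidden state runs one of these trees on exponentially many random truth assignments and multiplies the outputs. Only a satisfying assignment can move the joint product out of the subgroup. The resulting change in $\Delta$ is then amplified.

## VI. Examples

In the two four-state chains below, $X_t=(Z_t,Y_t)\in\{\pm1\}^2$ and $g(z,y)=y$. Both are doubly stochastic, so $\kappa=2$.

### A. Example 1

For the weakly lumpable chain in [1, Example 4], $\Delta=0$ and $B_{\mathbf P}>0$. Theorem 1 gives $B^\star=0$.

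Longer windows do not close such gaps in general. Let

$$P_{(z,y),(z',y')}=\tfrac14\bigl(1+\tfrac13z(z'+y')\bigr).$$

Here $Y_t$ is fair and independent of $X_{t+1},X_{t+2},\dots$, so $\mathbf Y$ is i.i.d. and $B^\star=\Delta=0$. However, $\mathrm E[Z_0Y_k]=3^{-k}$. Birch's bound $H(Y_1|Y_0)-H(Y_k|X_0,Y_1^{k-1})$ is therefore positive for every $k$.

### B. Example 2

For $0<\epsilon<1$, consider the reversible chain

$$P_{(z,y),(z',y')}=\tfrac14(1+\epsilon zy')(1+\epsilon yz').$$

Its projection interleaves two independent binary Markov chains with correlation $\epsilon^2$, and $\mathbf Y'$ is i.i.d. As $\epsilon\to0$,

$$\Delta\sim\epsilon^4/2,\qquad B_{\mathbf P}\sim\epsilon^2/2,\qquad B^\star\le B(\mathbf P)=\log(1+\epsilon^4)\le2\Delta.$$

Every lifting has divergence $\Omega(\epsilon^2)$. Otherwise, Pinsker's inequality would give liftings with $\hat{\mathbf P}=\mathbf P+o(\epsilon)$ along a sequence $\epsilon\to0$. Both $\mathrm E[\hat Y_0|\hat X_1]$ and $\mathrm E[\hat Y_2|\hat X_1]$ would equal $\epsilon\hat Z_1+o(\epsilon)$. The Markov property would then give $\mathrm E[\hat Y_0\hat Y_2]=\epsilon^2+o(\epsilon^2)\ne0$, although $\hat{\mathbf Y}$ is i.i.d. and fair.

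Thus even the best lifting is off by a factor $\Omega(\epsilon^{-2})$, while $B^\star$ is off by a factor of at most two.

## VII. Conclusion

Penalized lifting bounds the aggregation error of a stationary, regular, finite chain within a factor $O(\kappa)$. Under ETH, no polynomial-time bound has a smaller exponent. We have not optimized the constant. In our hard instances $\kappa$ is superpolynomial in $N$, so the best factor for doubly stochastic chains remains open.

## Appendix A: Proof of Theorem 1, Properties 1)–3)

For a weight matrix $\mathbf W$ and $y\in\mathcal Y^n$, let $w_i(y)$ be the sum of $W_{ix_1}W_{x_1x_2}\cdots W_{x_{n-1}x_n}$ over all $x_1^n$ that project to $y$. Then

$$(\mathbf K^n\mathbf 1)_{(i,i')}=\sum_{y\in\mathcal Y^n}\frac{w_i(y)w_{i'}(y)}{q_i(y)}.$$

By the Cauchy-Schwarz inequality, the largest of these entries is attained at some pair with $i=i'$. Gelfand's formula therefore gives

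$$\log\rho(\mathbf K(\mathbf W))=\lim_{n\to\infty}\frac1n\log\max_i\sum_{y\in\mathcal Y^n}\frac{w_i(y)^2}{q_i(y)}.\tag{3}$$

**Property 1).** Put $w(y_0^n)=\sum_{i\in g^{-1}(y_0)}\mu_iw_i(y_1^n)$. This function has the same support as $p$. Evaluating all functions at $Y_0^n$,

$$\mathrm E\log\frac pq=2\,\mathrm E\log\frac pw+\mathrm E\log\frac{w^2}{pq}.$$

By the log-sum inequality, $\mathrm E\log(p/w)\le n\sum_{i,j}\mu_iP_{ij}\log(P_{ij}/W_{ij})$. By Jensen's inequality, the last term is at most

$$\log\sum_{y_0^n}\frac{w(y_0^n)^2}{q(y_0^n)}=\log\sum_{(i,i')}\frac{\mu_i\mu_{i'}}{\nu_{g(i)}}(\mathbf K^n\mathbf 1)_{(i,i')}.$$

Dividing by $n$ and letting $n\to\infty$ gives $\Delta\le B(\mathbf W)$.

**Property 2).** A lifting is irreducible, so its invariant distribution $\hat{\boldsymbol\mu}$ is positive. Define $\hat p_i$ from $\hat{\mathbf P}$ as $p_i$ is defined from $\mathbf P$. Since the projection of the lifting is $\mathbf Y'$, we have $\hat\mu_i\hat p_i\le\nu_{g(i)}q_i$.

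Take $W_{ij}=(P_{ij}\hat P_{ij})^{1/2}$. The Cauchy-Schwarz inequality gives $w_i^2\le p_i\hat p_i\le p_iq_i/\hat\mu_i$. The sums in (3) are thus bounded, so the penalty is nonpositive. The first term of (2) equals $\bar D(\mathbf X\|\hat{\mathbf X})$.

**Property 3).** Suppose that $B^\star=B_{\mathbf P}$. Let $\hat{\mathbf P}$ be the $\mathbf P$-lifting, and put $J_{ij}=\mu_iP_{ij}$. For a real matrix $\theta$ and $t\ge0$, define

$$W^{(t)}_{ij}=\bigl(P_{ij}\hat P_{ij}\mathrm e^{t\theta_{ij}}\bigr)^{1/2},\qquad A^{(t)}_{(i,i'),(j,j')}=\frac{P_{ij}\hat P_{i'j'}\mathrm e^{t\theta_{i'j'}}}{Q_{g(i)g(j)}}.$$

Applying the Cauchy-Schwarz inequality in (3) gives

$$B(\mathbf W^{(t)})\le B_{\mathbf P}-t\langle\theta,J\rangle+\log\rho(\mathbf A^{(t)}).$$

The matrix $\mathbf A^{(0)}$ is stochastic. It describes a chain $(X_n,X'_n)$ in which $X$ moves according to $\mathbf P$, and $X'_{n+1}\in g^{-1}(Y_{n+1})$ is drawn from $(X'_n,Y_{n+1})$ with fresh randomness.

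For each closed communicating class $c$ of this chain, let $J^c$ be the stationary law of $(X'_0,X'_1)$. The Perron root of that class has derivative $\langle\theta,J^c\rangle$ at $t=0$. Transient classes have spectral radius below one. Hence, as $t\downarrow0$,

$$\log\rho(\mathbf A^{(t)})=t\max_c\langle\theta,J^c\rangle+o(t).$$

Since $B^\star=B_{\mathbf P}$, we get $\langle\theta,J\rangle\le\max_c\langle\theta,J^c\rangle$ for every $\theta$. By separation, $J$ is a convex combination of the $J^c$. So there is a stationary version of $(X_n,X'_n)$ in which $(X'_n,Y_{n+1})$ has the law of $(X_0,Y_1)$. Its first component has the law of $\mathbf X$.

Given $(X'_0,Y_1^n)$, the variables $X'_n$ and $Y_{n+1}$ are independent. Therefore

$$H(Y_{n+1}|X'_0,Y_1^n)=H(Y_{n+1}|X'_0,Y_1^n,X'_n)\le H(Y_{n+1}|X'_n)=H(Y_1|X_0).$$

It follows that $H(Y_1^n)\le\log N+nH(Y_1|X_0)$, and so $\Delta\ge B_{\mathbf P}$. ∎

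## Appendix B: Proof of Theorem 1, Property 4)

Put $\Lambda=2\mathrm e^2\kappa$ and

$$T_s=\inf\bigl\{t\ge1:\ p_{X_s}(Y_{s+1}^{s+t})>\Lambda\,q_{X_s}(Y_{s+1}^{s+t})\bigr\}.$$

By (1), $T_s\ge2$. We call the transition from $X_t$ to $X_{t+1}$ *step $t$*.

**Choice of the weights.** Let $\gamma_{il}\in[0,1]$ be given for all $(i,l)$ with $R_{il}>0$. Conditionally on $\mathbf X$, *mark* the steps independently, step $t$ with probability $\gamma_{X_tY_{t+1}}$. Define

$$u_{il}(\gamma)=\Pr(T_0<\infty,\ \text{steps }1,\dots,T_0-2\text{ unmarked}\mid X_0=i,\ Y_1=l).$$

By dominated convergence, $u$ is continuous in $\gamma$. Brouwer's theorem gives a $\gamma$ such that

$$1-\gamma_{il}=\frac1{\max\{1,\Lambda u_{il}(\gamma)\}}\quad\text{for all }(i,l).$$

For this $\gamma$,

$$\Lambda(1-\gamma_{il})u_{il}\le1,\qquad\log\frac1{1-\gamma_{il}}\le\frac{\gamma_{il}}{1-\gamma_{il}}=\Lambda\gamma_{il}u_{il}.\tag{4}$$

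Since $\gamma_{il}<1$, the entries $W_{ij}=(1-\gamma_{ig(j)})P_{ij}$ form a weight matrix. Now $w_i(y)$ is the probability, given $X_0=i$, of observing $y$ with no marked step.

**The penalty is nonpositive.** We show by induction on $n\geq1$ that, for all $i$ and $l$,

$$\sum_{y\in\mathcal Y^n:\ y_1=l}\frac{w_i(y)^2}{q_i(y)}\le n\Lambda R_{il}.\tag{5}$$

The case $R_{il}=0$ is trivial. Call a word *critical* if it satisfies $p_i>\Lambda q_i$ and none of its proper prefixes does. Since $w_i\le p_i$, the words without a critical prefix contribute at most $\Lambda R_{il}$. By (1), this settles $n=1$.

Write a critical prefix as $(v,l')$, where $v$ has length $t\ge1$. Its extensions are the words $y=(v,y')$ with $y'\in\mathcal Y^{n-t}$ and $y'_1=l'$. Let $w_i(v;j)$ be the part of $w_i(v)$ coming from paths that end in $j$. Then $w_i(y)=\sum_jw_i(v;j)w_j(y')$. The Cauchy-Schwarz inequality and $w_i(v)\le\Lambda q_i(v)$ give

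$$\frac{w_i(y)^2}{q_i(y)}\le\Lambda\sum_jw_i(v;j)\frac{w_j(y')^2}{q_j(y')}.$$

By induction, the sum over $y'$ is at most $(n-1)\Lambda^2\sum_jw_i(v;j)R_{jl'}$.

The quantity $\sum_jw_i(v;j)R_{jl'}$ is the probability, given $X_0=i$, of observing $(v,l')$ with steps $0,\dots,t-1$ unmarked. On that event $T_0=t+1$. Its sum over the critical words starting with $l$ is therefore at most $R_{il}(1-\gamma_{il})u_{il}$, which is at most $R_{il}/\Lambda$ by (4). This proves (5).

By (3) and (5), $\rho(\mathbf K(\mathbf W))\le1$. With the second inequality in (4),

$$B^\star\le2\Lambda\omega,\qquad\omega:=\sum_{i,l}\mu_iR_{il}\gamma_{il}u_{il}.\tag{6}$$

It remains to prove $\omega\le4\mathrm e\Delta$.

**The log-likelihood ratio moves rarely.** Let $Z_t=\log\bigl(p(Y_0^t)/q(Y_0^t)\bigr)$. Then $Z_0=0$ and $\mathrm EZ_n/n\to\Delta$, and $\mathrm e^{-Z_t}$ is a supermartingale in the filtration of $\mathbf Y$. Put $\tau_0=0$ and

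$$\tau_{k+1}=\inf\{t>\tau_k:|Z_t-Z_{\tau_k}|\ge1\}.$$

Let $C_n$ be the number of $k\ge1$ with $\tau_k\le n$.

By optional stopping, $\xi_k=Z_{\tau_{k+1}\wedge n}-Z_{\tau_k\wedge n}$ satisfies $\mathrm E\,\mathrm e^{-\xi_k}\le1$. The function $z+\mathrm e^{-z}-1$ is nonnegative, and it is at least $1/\mathrm e$ for $|z|\ge1$. Hence $\mathrm E\xi_k\ge\Pr(\tau_{k+1}\le n)/\mathrm e$. Summing over $k$ gives

$$\mathrm EC_n\le\mathrm e\,\mathrm EZ_n.\tag{7}$$

**Charging the marks.** Let $E_s$ be the event that step $s$ is marked, $T_s<\infty$, and steps $s+1,\dots,s+T_s-2$ are unmarked. Then $\Pr(E_s)=\omega$.

Let $\pi_s(i)=\Pr(X_s=i|Y_0^s)$, and let $F_s$ be the event $\pi_s(X_s)\ge1/(2\kappa)$. Since $\pi_s(i)=0$ unless $Y_s=g(i)$,

$$\Pr(F_s^c,X_s=i)=\mathrm E\Bigl[\pi_s(i);\ \pi_s(i)<\frac1{2\kappa}\Bigr]\le\frac{\nu_{g(i)}}{2\kappa}\le\frac{\mu_i}2.$$

Given $X_s$, the event $F_s$ is independent of $(E_s,T_s)$. Thus, for every $t_0$,

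$$\Pr(E_s,F_s,T_s\le t_0)\ge\tfrac12\Pr(E_0,T_0\le t_0).\tag{8}$$

On $E_s\cap F_s$, with $y=Y_{s+1}^{s+T_s}$,

$$\mathrm e^{Z_{s+T_s}-Z_s}=\sum_{i\in g^{-1}(Y_s)}\pi_s(i)\frac{p_i(y)}{q_i(y)}>\frac\Lambda{2\kappa}=\mathrm e^2.$$

The interval $(s,s+T_s]$ must then contain some $\tau_k$. Otherwise, $Z_s$ and $Z_{s+T_s}$ would both be within distance one of the same value.

A given time $\tau$ lies in at most two of the intervals $(s,s+T_s]$ for which $E_s$ occurs. Indeed, either $s=\tau-1$, or $s$ is the last marked step at or before $\tau-2$.

Summing (8) over $0\le s\le n-t_0$ and using (7),

$$\tfrac12(n-t_0+1)\Pr(E_0,T_0\le t_0)\le2\,\mathrm EC_n\le2\mathrm e\,\mathrm EZ_n.$$

Divide by $n$, let $n\to\infty$, and then let $t_0\to\infty$. This gives $\omega\le4\mathrm e\Delta$, and (6) yields $B^\star\le16\mathrm e^3\kappa\Delta$. ∎

## Appendix C: Proof of Theorem 1, Property 5)

Write $W_{ij}=P_{ij}\mathrm e^{\theta_{ij}}$ on the edges of the transition graph, and put $f(\theta)=B(\mathbf W)$. The penalty is the limit of the convex functions $\frac1n\log(\mathbf 1^T\mathbf K^n\mathbf 1)$, so $f$ is convex. This is Kingman's convexity theorem [15]. Moreover, $f$ is 4-Lipschitz in the maximum norm.

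We use Elsner's inequality [16]: for $n\times n$ matrices and the spectral norm, every eigenvalue of $\mathbf A'$ is within

$$(\|\mathbf A\|+\|\mathbf A'\|)^{1-1/n}\,\|\mathbf A-\mathbf A'\|^{1/n}$$

of an eigenvalue of $\mathbf A$.

**A bounded domain suffices.** The substitution $\theta_{ij}\mapsto\theta_{ij}+c+h_j-h_i$ leaves $f$ unchanged. Choose $c$ so that the largest mean of $\theta$ around a cycle is zero. Longest-path potentials $h$ then make $\theta\le0$, with equality on some cycle. Following that cycle on diagonal pairs shows that $\rho(\mathbf K)\ge P_{\min}^2$, where the subscript denotes the smallest positive entry.

Replace each $\theta_{ij}$ by $\max\{\theta_{ij},-C\}$. The first term of (2) does not increase. The entries of $\mathbf K$ stay in $[0,1/Q_{\min}]$ and change by at most $2\mathrm e^{-C}/Q_{\min}$. By Elsner's inequality, $f$ increases by at most $\delta$ for some $C$ polynomial in $\ell$ and $\log(1/\delta)$.

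On the box $-C\le\theta_{ij}\le0$ we have $\rho(\mathbf K)\ge P_{\min}^2\mathrm e^{-2C}$. So $f$ can be evaluated there to $b$ bits in time polynomial in $\ell$, $C$, and $b$: round $\mathbf K$, apply Elsner's inequality, and isolate the largest real root of the characteristic polynomial. The ellipsoid method minimizes a Lipschitz convex function over a box, given such an oracle, in time polynomial in the size of the data and the number of required bits [17, Ch. 4]. Hence $B^\star$ can be computed within $\pm2\delta$ in time polynomial in $\ell$ and $\log(1/\delta)$.

**Relative precision.** The function $p-q$ on words has a linear representation of dimension $N+M$. The spans of its forward vectors stabilize within $N+M$ steps. So if $p\ne q$, then $p(y_0^n)\ne q(y_0^n)$ for some word with $n\le N+M$. The difference is a rational number of polynomial encoding length. Pinsker's inequality and

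$$D(Y_0^n\|Y_0'^{\,n})=\sum_{t<n}\bigl(H(Y_1|Y_0)-H(Y_{t+1}|Y_0^t)\bigr)\le n\Delta$$

then give $\Delta\ge2^{-\mathrm{poly}(\ell)}$.

By properties 1) and 4), either $B^\star=0$ or $B^\star\ge2^{-\mathrm{poly}(\ell)}$. Taking $\delta=\varepsilon2^{-\mathrm{poly}(\ell)}$ small enough distinguishes the two cases and gives the required precision. ∎

## Appendix D: Proof of Lemma 1

We work over $\mathbb F_r$, and $m$ is a sufficiently large multiple of $r$. Regard $(b^1,\dots,b^r)$, with $b^j\in\{0,1\}^m$, as a matrix with rows $\beta_i=(b_i^1,\dots,b_i^r)$. Let $\sigma$ shift the columns cyclically, and let it act on functions by $\sigma F=F\circ\sigma^{-1}$. Put $\mathsf S=1+\sigma+\dots+\sigma^{r-1}$. Let $\mathsf T_k=\mathsf S$ for even $k$ and $\mathsf T_k=1-\sigma$ for odd $k$, so that $\mathsf T_{k+1}\mathsf T_k=0$.

A *term* is a function $v_1(b^1)\cdots v_r(b^r)$, where each $v_j$ is a conjunction of at most $2m/r$ literals. It is *separated* if there is a set of positions on which every $v_j$ prescribes all bits and the $r$ prescribed strings are distinct. We first construct a linear combination $\Xi$ of terms such that

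$$\Xi(b,\dots,b)=1\{b=\mathbf 1\},\qquad\mathsf S\Xi\text{ is a linear combination of separated terms}.\tag{9}$$

**Step 1: Balanced chains.** Let $U_i$ be the space of linear forms in $\beta_i$, and let $U_i^0$ be the subspace with coefficient sum zero. Let $\mathcal K$ be the tensor product of the $m$ complexes $U_i^0\hookrightarrow U_i$, placed in degrees one and zero.

Explicitly, $\mathcal K_k$ is spanned by *elementary chains* $\mathbf e_I\prod_if_i$. Here $I=\{i_1,\dots,i_k\}$ and $\mathbf e_I=\mathbf e_{i_1}\wedge\dots\wedge\mathbf e_{i_k}$. The factor $f_i$ is a variable $b_i^j$ for $i\notin I$, and a difference $b_i^j-b_i^{j'}$ for $i\in I$. The boundary $\partial$ deletes the factors of $\mathbf e_I$ one at a time with alternating signs, and it commutes with $\sigma$. The *load* of an elementary chain is $\max_j|\{i\notin I:f_i=b_i^j\}|$.

Fix a map $a:\{1,\dots,m\}\to\{1,\dots,r\}$ with fibers of equal size, and put $F_0=\prod_ib_i^{a(i)}$. For $f_i\in U_i$, let $\bar f_i$ be $b_i^{a(i)}$ times the coefficient sum of $f_i$. For any ordering $\prec$ of the rows, define

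$$h\Bigl(\mathbf e_I\prod_if_i\Bigr)=\sum_i\mathbf e_i\wedge\mathbf e_I\,\Bigl(\prod_{i'\prec i}\bar f_{i'}\Bigr)(f_i-\bar f_i)\prod_{i'\succ i}f_{i'}.$$

Only the rows $i$ that precede all of $I$ contribute. Telescoping shows that $\partial h+h\partial$ is the identity in positive degrees. In degree zero, $\partial hF=F-F(\mathbf 1,\dots,\mathbf 1)F_0$.

Define $F_{k+1}=h\mathsf T_kF_k$, with a new ordering at each step. The function $\mathsf SF_0$ vanishes at the all-ones matrix. For $k\ge1$, inductively, $\partial\mathsf T_kF_k=\mathsf T_k\mathsf T_{k-1}F_{k-1}=0$. Therefore

$$\partial F_{k+1}=\mathsf T_kF_k\qquad(k\ge0).\tag{10}$$

We choose the orderings so as to control the load for $k\le2^r$. The chain $\mathsf T_kF_k$ is a combination of at most $r(rm)^k$ elementary chains. Consider their sets $\{i\notin I:f_i=b_i^j\}$, together with the fibers of $a$. For fixed $r$, there are polynomially many such sets $A$.

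Take a uniformly random ordering. By Hoeffding's inequality for sampling without replacement [18], the first $t$ rows contain $t|A|/m\pm m^{2/3}$ elements of $A$, except with probability at most $2\exp(-2m^{1/3})$. For large $m$, one ordering therefore satisfies this for all $A$ and $t$.

If the old loads are at most $\lambda\ge m/r$, the summand of $h$ at position $t$ has load at most

$$\frac{t-1}r+\frac{(m-t)\lambda}m+2m^{2/3}\le\lambda+2m^{2/3}.$$

Thus, for large $m$, the loads in $F_0,\dots,F_{2^r}$ are at most $m/r+2^{r+1}m^{2/3}\le2m/r-2^r$.

**Step 2: Construction of $\Xi$.** Let $V$ be the set of nonconstant strings in $\{0,1\}^r$. Call a subset of $V$ *separating* if every two coordinates differ in one of its strings.

No nonempty, nonseparating subset is $\sigma$-invariant. To see this, declare two coordinates equivalent if they agree in all strings of the subset. For an invariant subset, this relation is shift-invariant. Since $r$ is prime, it is either equality or the full relation. In the first case the subset is separating, and the second case is impossible for nonconstant strings.

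Let $\mathcal Z$ be the space of linear combinations of terms that vanish whenever $b^1=\dots=b^r$. Let $\bar{\mathcal Z}$ be its quotient by the span of the separated terms. Define

$$\Phi(\mathbf e_IF)=\sum_{\tau_1,\dots,\tau_k\in V}\Bigl(F\prod_{t=1}^k1\{\beta_{i_t}=\tau_t\}\Bigr)\otimes\tau_1\wedge\dots\wedge\tau_k,$$

where the wedge is taken in the exterior algebra on the formal basis $V$. Give this algebra the same alternating boundary $\partial$, and let $\sigma$ act on both tensor factors. The map $\Phi$ commutes with $\sigma$. It also commutes with $\partial$, because $F$ vanishes when a row in $I$ is constant.

By Step 1, the coefficients of $\Phi(F_k)$ lie in $\mathcal Z$ for $1\le k\le2^r$. The coefficient of a separating set is a combination of separated terms. Hence the image $\bar F_k$ of $\Phi(F_k)$ modulo separated terms lies in

$$\mathcal C_k:=\bigoplus_{\{\tau_1,\dots,\tau_k\}\text{ nonseparating}}\bar{\mathcal Z}\otimes\tau_1\wedge\dots\wedge\tau_k.$$

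These spaces form a complex with $\mathcal C_0=\bar{\mathcal Z}$. For $k\ge1$, $\sigma$ permutes the summands freely, so $\ker\mathsf T_k=\operatorname{im}\mathsf T_{k-1}$ on $\mathcal C_k$. Also, $\mathcal C_k=0$ for $k\ge2^r$.

We find $A_k\in\mathcal C_k$ with

$$\bar F_k=\partial A_{k+1}+\mathsf T_{k-1}A_k\qquad(1\le k\le2^r)$$

by descending induction, starting from $A_{2^r}=A_{2^r+1}=0$. If the identity holds for $k+1$, then (10) gives $\mathsf T_k(\bar F_k-\partial A_{k+1})=0$. Hence $A_k$ exists.

For $k=1$ we obtain $\mathsf SF_0=\partial\bar F_1=\mathsf S\,\partial A_1$ in $\bar{\mathcal Z}$. Subtracting from $F_0$ a representative of $\partial A_1$ in $\mathcal Z$ gives a function $\Xi$ satisfying (9).

**Step 3: The groups.** Let $b(1),\dots,b(n)$ be any sequence in $\{0,1\}^m$. Cyclic shifts divide the nonconstant index tuples into orbits of size $r$. Moreover, $\mathsf S\Xi$ vanishes when two arguments coincide. Therefore, in $\mathbb F_r$,

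$$|\{t:b(t)=\mathbf 1\}|=\sum_{t_1,\dots,t_r}\Xi(b(t_1),\dots,b(t_r))-\sum_{\substack{t_1,\dots,t_r\text{ distinct}\\t_1=\min_jt_j}}\mathsf S\Xi(b(t_1),\dots,b(t_r)).\tag{11}$$

The first sum is a polynomial in the counts $\sum_tv(b(t))$, where $v$ ranges over the conjunctions in $\Xi$. For each such $v$, take the group $\mathbb Z_r$ and the map $b\mapsto v(b)$.

The second sum is a linear combination of ordered sums $\sum_{t_1<\dots<t_r}\prod_jv_j(b(t_j))$ of separated terms. For each of them, take the group of upper unitriangular $(r+1)\times(r+1)$ matrices over $\mathbb F_r$ and the map

$$b\mapsto\mathbf I+\sum_{j=1}^rv_j(b)\mathbf E_{j,j+1},$$

where $\mathbf E_{j,j+1}$ is a matrix unit. The ordered sum is the upper right entry of the product of these matrices along the sequence. A decision tree first reads the separating positions, after which at most one $v_j$ can be nonzero. It then reads the remaining positions of that conjunction. Its depth is at most $2m/r$.

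By (11), the product $\phi(b(1))\cdots\phi(b(n))$ determines the number of occurrences of $\mathbf 1$ modulo $r$. So $\phi(\mathbf 1)$ is not a product of elements $\phi(b)$ with $b\ne\mathbf 1$. In a finite group, these products form the generated subgroup. ∎

## Appendix E: Proof of Theorem 2

Fix a prime $r$ and the objects of Lemma 1. Let $\Gamma_0$ be the group generated by the $\phi(b)$ with $b\ne\mathbf 1$, and let $\Gamma_1\ne\Gamma_0$ be generated by all $\phi(b)$. Put $\alpha=2-\varepsilon/3$. Constants below may depend on $r$, $a$, and $\varepsilon$, but not on $n$.

**Step 1: Amplification.** For a positive, finitely valued random variable $L$ with mean one, put $\operatorname{Ent}(L)=\mathrm E[L\log L]$. Define

$$\operatorname{Mix}_{k,\eta}(L)=1-\eta+\eta\Pi,$$

where $\Pi$ is a product of $k$ independent copies of $L$. Then

$$\mathrm E\operatorname{Mix}_{k,\eta}(L)^\alpha\le1+2\eta^\alpha(\mathrm EL^\alpha)^k,\qquad\operatorname{Ent}(\operatorname{Mix}_{k,\eta}(L))\ge\mathrm E[\eta\Pi;\ \eta\Pi\ge8].\tag{12}$$

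The first inequality follows from $(1+x)^\alpha\le1+\alpha x+|x|^\alpha$ for $x\ge-1$, together with $|\Pi-1|^\alpha\le1+\Pi^\alpha$. The second holds because $x\log x-x+1$ is nonnegative, and is at least $x$ for $x\ge8$.

For functions $z_s:G_s\to(-\frac12,\frac12)$, put $\bar z(h)=\frac1d\sum_sz_s(h_s)$. For a distribution $\xi$ on $\prod_sG_s$, let $L_\xi=1\pm\bar z(h)$, with $h\sim\xi$ and an independent fair sign. Then

$$\mathrm EL_\xi^\alpha=\sum_{j\ge0}\binom\alpha{2j}\mathrm E\,\bar z(h)^{2j}.$$

This power series in the values of the $z_s$ determines $\xi$. Indeed, for $2j\ge d$, the coefficient of $z_1(h_1)^{2j-d+1}\prod_{s>1}z_s(h_s)$ is a fixed nonzero multiple of $\xi(h)$, since $\alpha$ is not an integer.

We can therefore fix rational $z_s$ for which the uniform distributions on $\Gamma_0$ and $\Gamma_1$ give different moments. Name these distributions $\xi_+$ and $\xi_-$ so that their moments satisfy $c_+>c_-\ge1$.

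Let $\Pi\le2^k$ be a product of $k$ independent copies of $L_{\xi_+}$. Then

$$c_+^k=\mathrm E\Pi^\alpha\le256+\sum_{j=4}^k2^{(j+1)\alpha}\Pr(\Pi\ge2^j).$$

For large $k$, some $j$ in this range has $\Pr(\Pi\ge2^j)\ge c_+^k2^{-(j+1)\alpha}/(2k)$. Put $\eta_0=2^{3-j}$ and $U_\xi=\operatorname{Mix}_{k,\eta_0}(L_\xi)$. By (12),

$$\operatorname{Ent}(U_{\xi_+})\ge\frac{\eta_0^\alpha c_+^k}{64k},\qquad\log\mathrm EU_{\xi_-}^\alpha\le2\eta_0^\alpha c_-^k.$$

The ratio of these bounds tends to infinity with $k$. Fix $k$, $\eta_0$, and a positive rational multiple $\delta$ of $\log2$ such that

$$\operatorname{Ent}(U_\xi)>2\delta\ \text{ near }\xi_+,\qquad\log\mathrm EU_\xi^\alpha<\varepsilon\delta/3\ \text{ near }\xi_-.$$

Here "near" refers to fixed neighborhoods, which exist by continuity.

Put $\eta=2^{-\lceil\delta n^2/\log2\rceil}$ and $D_\xi=\operatorname{Ent}(\operatorname{Mix}_{n^2,\eta}(U_\xi))$. We claim that, for large $n$,

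$$D_\xi\ge\eta/2\ \text{ near }\xi_+,\qquad D_\xi\le3\eta^{2-2\varepsilon/3}\ \text{ near }\xi_-.\tag{13}$$

For the first bound, let $\Pi$ now be a product of $n^2$ independent copies of $U_\xi$, and tilt the probability measure by $\Pi$. Then $\log\Pi$ is a sum of $n^2$ independent, uniformly bounded variables, each with mean above $2\delta$. By Chebyshev's inequality, $\eta\Pi\ge8$ has tilted probability at least $1/2$, and (12) applies. The second bound follows from (12) and Jensen's inequality $\operatorname{Ent}(L)\le(\alpha-1)^{-1}\log\mathrm EL^\alpha$.

**Step 2: The chain.** Take a 3-CNF formula with $n$ clauses, whose assignments we write as $x\in\{0,1\}^{3n}$. Split the clauses into $m$ groups of size at most $\lceil n/m\rceil$. Let $\chi(x)\in\{0,1\}^m$ record which groups $x$ satisfies.

A *frame* is a string $(b,x)$ of length $n'=m+3n$. Its *label* is $\phi(b)$ if $b\ne\mathbf 1$, and $\phi(\chi(x))$ if $b=\mathbf 1$. The labels generate $\Gamma_1$ if the formula is satisfiable, and $\Gamma_0$ otherwise. Each bit of $\chi(x)$ depends on at most $3\lceil n/m\rceil$ variables. So component $s$ of the label is computed by a decision tree of depth $6n/r+O(1)$, whose leaves partition the frames into subcubes.

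Consider a machine that emits bits in independent *cycles*:

- A cycle emits fair bits up to and including the first 1. It then draws a hidden flag $A\sim\mathrm{Bernoulli}(\eta)$ and runs $n^2$ phases.
- A *phase* draws a hidden flag $A_0\sim\mathrm{Bernoulli}(\eta_0)$ and runs $k$ rounds.
- A *round* draws a hidden uniform $s\in\{1,\dots,d\}$ and sets a register $h_s$ to the identity of $G_s$. It then proceeds as follows.
  1. Draw a leaf of tree $s$ with probability equal to the measure of its subcube. Emit a uniform frame from that subcube, and multiply $h_s$ on the right by the value of the leaf.
  2. Emit $2n'$ fair bits. Unless all of them are zero, return to 1.
  3. Emit fair bits $y_1,y_2$, followed by a bit $y_3$ that equals $y_1\oplus y_2$ with probability $(1+AA_0z_s(h_s))/2$.

Let $X_t$ be the configuration of the machine after an emission, and let $g$ return the bit just emitted. A configuration consists of a leaf, counters of polynomial range, and a bounded amount of further data. We keep only configurations that occur. Thus $N\le2^{6n/r}\mathrm{poly}(n)$ and $\ell\le2^{12n/r}\mathrm{poly}(n)$. The chain is irreducible, and the initial run of zeros gives it a self-loop, so it is regular.

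The mean cycle length is $\bar T=2+kn^2(3n'4^{n'}+3)=2^{O(n)}$. Every attainable register value can be reached with at most $|G_s|$ frames. So every configuration is visited in a cycle with probability at least $\eta2^{-O(n)}$. Its stationary probability is its expected number of visits divided by $\bar T$. Hence

$$\kappa\le2^{O(n)}/\eta.\tag{14}$$

**Step 3: The aggregation error.** Each frame is uniform, whatever the hidden state before it. So every bit other than a $y_3$ is fair given all earlier bits. The bit $y_3$ is fair given $y_2$. Therefore all entries of $\mathbf Q$ equal $1/2$, and $\Delta=\log2-\bar H(\mathbf Y)$.

Let $\xi$ be the law of the product $h$ of the labels in one round. The frames are independent of $s$ and of the flags. Averaging over these hidden variables, the likelihood ratio of a cycle's output with respect to fair bits is

$$1-\eta+\eta\prod_{\text{phases}}\Bigl(1-\eta_0+\eta_0\prod_{\text{rounds}}\bigl(1+(-1)^{y_1\oplus y_2\oplus y_3}\bar z(h)\bigr)\Bigr).$$

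Under fair bits, this has the law of $\operatorname{Mix}_{n^2,\eta}(U_\xi)$. The output of a cycle thus has entropy $\bar T\log2-D_\xi$. These outputs are i.i.d. words from a prefix-free set, so the entropy rate is the word entropy divided by $\bar T$. Consequently,

$$\Delta=D_\xi/\bar T.\tag{15}$$

It remains to locate $\xi$. Let $\lambda$ be the law of one label, and put $\theta=4^{-n'}$. Then $\xi=\theta\lambda+(1-\theta)\,\xi*\lambda$, which gives

$$\frac12\sum_{h,h'}\lambda(h')\bigl(\xi(h)-\xi(hh')\bigr)^2=\sum_h\xi(h)\,(\xi-\xi*\lambda)(h)\le\theta.$$

Every label $h'$ has $\lambda(h')\ge2^{-n'}$, so $|\xi(h)-\xi(hh')|^2\le2^{1-n'}$. The groups do not depend on $n$. Hence, uniformly over formulas, $\xi$ approaches the uniform distribution on $\Gamma_1$ in the satisfiable case, and on $\Gamma_0$ in the unsatisfiable case.

**Step 4: Deciding satisfiability.** Suppose that an algorithm as in Theorem 2 exists, and let $B$ be its output. Let $n$ be large. If $\xi$ is near $\xi_+$, then (13) and (15) give $\bar TB\ge\eta/2$. If $\xi$ is near $\xi_-$, then (13)–(15) give

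$$\bar TB\le2^{O(n)}\,\eta^{-(1-\varepsilon)}\,\eta^{2-2\varepsilon/3}=2^{O(n)}\eta^{1+\varepsilon/3}<\eta/2,$$

because $\eta=2^{-\Theta(n^2)}$. Comparing $\bar TB$ with $\eta/2$ therefore decides satisfiability.

Building the chain and running the algorithm takes time $2^{Can/r}\mathrm{poly}(n)$, where $C$ is an absolute constant. For a sufficiently large prime $r$, this contradicts ETH. ∎

## References

[1] B. C. Geiger, T. Petrov, G. Kubin, and H. Koeppl, "Optimal Kullback-Leibler aggregation via information bottleneck," *IEEE Trans. Autom. Control*, vol. 60, 2015; arXiv:1304.6603.

[2] K. Deng, P. G. Mehta, and S. P. Meyn, "Optimal Kullback-Leibler aggregation via spectral theory of Markov chains," *IEEE Trans. Autom. Control*, vol. 56, 2011.

[3] B. C. Geiger and Y. Wu, "Higher-order Kullback-Leibler aggregation of Markov chains," arXiv:1608.04637.

[4] R. A. Amjad, C. Blöchl, and B. C. Geiger, "A generalized framework for Kullback-Leibler Markov aggregation," arXiv:1709.05907.

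[5] B. C. Geiger, "Information-theoretic reduction of Markov chains," arXiv:2204.13896.

[6] J. J. Birch, "Approximations for the entropy for functions of Markov chains," *Ann. Math. Statist.*, vol. 33, 1962.

[7] L. Gurvits and J. Ledoux, "Markov property for a function of a Markov chain: a linear algebra approach," *Linear Algebra Appl.*, vol. 404, 2005.

[8] J. Breitner and M. Skorski, "Analytic formulas for Renyi entropy of hidden Markov models," arXiv:1709.09699.

[9] R. Gharavi and V. Anantharam, "An upper bound for the largest Lyapunov exponent of a Markovian product of nonnegative matrices," *Theoret. Comput. Sci.*, vol. 332, 2005.

[10] V. Yu. Protasov and R. M. Jungers, "Lower and upper bounds for the largest Lyapunov exponent of matrices," *Linear Algebra Appl.*, vol. 438, 2013.

[11] D. Sutter, O. Fawzi, and R. Renner, "Bounds on Lyapunov exponents via entropy accumulation," arXiv:1905.03270.

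[12] A. Bhattacharyya, G. Cormode, Y. Fu, and K. S. Meel, "Total variation distance estimation through domain reduction," arXiv:2609.18707.

[13] B. Hanke, R. Sanyal, C. Schultz, and G. M. Ziegler, "Combinatorial Stokes formulas via minimal resolutions," arXiv:0710.0050.

[14] R. Impagliazzo, R. Paturi, and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, vol. 63, 2001.

[15] J. F. C. Kingman, "A convexity property of positive matrices," *Quart. J. Math.*, vol. 12, 1961.

[16] L. Elsner, "An optimal bound for the spectral variation of two matrices," *Linear Algebra Appl.*, vol. 71, 1985.

[17] M. Grötschel, L. Lovász, and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[18] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.
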